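\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}[theorem]{Algorithm}
\DeclareMathOperator{\Cav}{Cav}
\DeclareMathOperator{\Vex}{Vex}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vl}{\underline{v}}

\title{The Price of an Unknown Horizon in Two-Player Zero-Sum Repeated Bayesian Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks what the maximizer can secure in a zero-sum repeated Bayesian game, with independent private types and publicly observed actions, when he knows only that the number of stages lies between $N$ and $RN$. His average security level has a limit $v_R$ as $N\to\infty$, and can be approximated by linear programs whose size does not depend on $N$. The limit lies between the maxmin $\vl$ of the infinite game and the Mertens--Zamir value $v$. For large $R$, it is shown that $v_R-\vl=O(\sqrt{\log\log R/\log R})$ in every game. An explicit game attains this rate, with an exact constant given by the normal density, and the same two results hold for an unknown discount rate. For $R$ near $1$ and an opponent with two types, it is shown that $v-v_R$ is of exact order $R-1$ whenever $v>\vl$. This fails with three types. Finally, for automata whose nonzero probabilities are bounded below by a small constant, securing any fixed level strictly between $\vl$ and $v$ over $T$ stages takes $\log_2\log T+O(1)$ bits of memory, even when $T$ is known. Levels below $\vl$ take $O(1)$ bits.
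\end{abstract}

\section{Introduction}
A player who holds private information in a long conflict has to decide when to use it, because using it also reveals it. The right moment depends on how long the conflict will last. In applications such as jamming or network defense, the duration is seldom known with any precision.

The standard model is the zero-sum repeated game with incomplete information, or repeated Bayesian game \cite{AM,Sorin}. If only one player has a private type, the duration does not matter: each player has a strategy that is nearly optimal for all long horizons. If both have private types, there are two different benchmarks. A maximizer who knows the horizon $T$ secures, for large $T$, the value $v$ of Mertens and Zamir \cite{MZ71}. A maximizer who must use one strategy for all long horizons secures only the maxmin $\vl$ of Aumann, Maschler and Stearns \cite{AM}. The inequality $\vl\le v$ can be strict.

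Existing constructions of security strategies \cite{Rosenberg,GO,LLS} take the horizon or the discount rate as an input. In particular, Li, Langbort and Shamma \cite{LLS} give linear programs (LPs) for a given horizon, and look for strategies whose memory does not grow with it. Their work raises two questions. How accurately must this input be known? Can the memory, counted in bits, really be independent of it?

The closest earlier answers are qualitative. Neyman and Sorin \cite{NS} treat uncertainty about the duration that is common to both players. Neyman \cite{Ney12} proves that, with asymmetric information about the duration, any number between the maxmin and the minmax arises as the value of long games. The fact that enough uncertainty drives a player down to $\vl$ should therefore be credited to \cite{AM,Ney12}. Recently Neyman \cite{Ney26} tied robustness to time preferences to the existence of a uniform value, using a metric in which all long horizons are close to each other. On the memory side, strategies with $O(\log\log T)$ bits are known for the Big Match and for finite stochastic games \cite{HIK,HIN}.

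This paper keeps the model of \cite{LLS} and gives quantitative answers. Let $v_R$ be the limit, as $N\to\infty$, of the best average payoff that one strategy secures at all horizons in $[N,RN]$. There are three main results.

First, we find the worst-case law for large uncertainty. With payoffs in $[-1,1]$, and with $H$ the entropy of the maximizer's type, every game satisfies
\[
0\le v_R-\vl\le(\sqrt H+o(1))\sqrt{\frac{\log\log R}{\log R}}\qquad(R\to\infty)
\]
(Theorem \ref{thm:far}). The rate, including the iterated logarithm, is attained by a game with two actions per player, for which we compute the exact constant (Theorem \ref{thm:sharp}). Both statements also hold when the discount rate is known up to a factor $R$.

Second, when the opponent has two types, there is a dichotomy for small uncertainty about a finite horizon. Either $v=\vl$ and the horizon is irrelevant, or $v-v_R$ is of exact order $R-1$ as $R\downarrow1$ (Theorem \ref{thm:near}). Thus a player who can secure $v$ when he knows the horizon within one percent can also secure it when he knows only that the horizon is long. The restriction to two types is necessary (Theorem \ref{thm:three}).

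Third, we determine the memory needed when $T$ is known. For automata whose nonzero probabilities are bounded below by a small constant, a level below $\vl$ needs $O(1)$ states, and a level strictly between $\vl$ and $v$ needs $\Theta(\log T)$ states (Theorem \ref{thm:memory}). In this model, memory of fixed size suffices for nearly optimal play exactly when $v=\vl$.

Section II treats finite horizons and Section III treats discounting. Section IV studies the two games that show the results to be sharp. Section V lists open questions.

\section{$T$-Stage Repeated Bayesian Games with Unknown $T$}
We write $\Delta(K)$ for the probability simplex on a finite set $K$. Logarithms are natural unless a base is shown. A \emph{splitting} of a probability vector $q$ is a finite family $(\alpha_s,q_s)$ of positive weights and probability vectors with $\sum_s\alpha_sq_s=q$.

A game consists of finite type sets $K,L$, finite action sets $A,B$, priors $p\in\Delta(K)$ and $q\in\Delta(L)$, and a payoff function $M:K\times L\times A\times B\to[-1,1]$. We extend $M$ multilinearly to distributions, and assume that $q$ has full support. The types $k\sim p$ and $l\sim q$ are drawn once and independently. Player 1, the maximizer, learns $k$, and player 2 learns $l$. At stage $t$ they simultaneously choose $a_t$ and $b_t$, and both actions become public. The stage payoff $M_t=M(k,l,a_t,b_t)$ is not announced. Mixed and behavior strategies are identified by Kuhn's theorem.

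For strategies $\sigma$ and $\tau$ of the two players, put
\[
\gamma_T(\sigma,\tau)=\E\sum_{t=1}^TM_t,\qquad
J_T(\sigma)=\frac1T\min_\tau\gamma_T(\sigma,\tau),\qquad V_T=T\max_\sigma J_T(\sigma).
\]
Since $|M|\le1$,
\begin{equation}\label{eq:lip}
|J_T(\sigma)-J_{T'}(\sigma)|\le2(T-T')/T\qquad(T'\le T).
\end{equation}
For an integer $N\ge1$ and a real $R\ge1$, the \emph{robust security level} of player 1 is
\[
W_{N,R}=\max_\sigma\min_{N\le T\le RN}J_T(\sigma).
\]

Let $u(p,q)$ be the value of the matrix game $M(p,q,\cdot,\cdot)$. Let $\Cav$ denote the least concave majorant in $p$, and $\Vex$ the greatest convex minorant in $q$. Put $\vl=\Cav\Vex u$. Arguments are omitted when they are the priors. We use two classical results.
\begin{itemize}
\item[(F1)] \cite{AM} If $|K|=1$, then $V_T/T\to\Vex u$. In general, for each $\varepsilon>0$ there is a strategy $\sigma$ with $J_T(\sigma)\ge\vl-\varepsilon$ for all large $T$.
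\item[(F2)] \cite{MZ71} For all priors the limit $v=\lim V_T/T$ exists. It is continuous, concave in $p$ and convex in $q$, and $v=\Cav\min(u,v)=\Vex\max(u,v)$.
\end{itemize}
The last equation and the convexity of $v$ imply that, for all $\pi\in\Delta(K)$ and $z\in\Delta(L)$, some splitting $(\alpha_s,z_s)$ of $z$ satisfies
\begin{equation}\label{eq:split}
\sum_s\alpha_sv(\pi,z_s)=v(\pi,z),\qquad u(\pi,z_s)\le v(\pi,z_s)\quad\text{for all }s.
\end{equation}
Likewise, some splitting of $\pi$ preserves $v(\cdot,z)$ and has $u\ge v$ at all of its points. Player 2 \emph{performs} a splitting $(\alpha_s,z_s)$ of the current law $z$ of his type by privately drawing the label $s$ with probability $\alpha_sz_s(l)/z(l)$. The label then has law $\alpha$, and the law of $l$ given $s$ is $z_s$.

Fix $\sigma$. Let $p_t$ be the Bayes posterior on $k$ after $t$ stages, with $p_0=p$. It depends only on $\sigma$ and the public history, and is chosen arbitrarily on impossible histories. Let $\mathcal G_t$ be generated by $l$, the first $t$ stages, and all of player 2's private randomness. Whatever player 2 does, $p_t$ is the law of $k$ given $\mathcal G_t$. Hence $(p_t)$ is a $(\mathcal G_t)$-martingale, $\E M_t=\E M(p_t,l,a_t,b_t)$, and
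\begin{equation}\label{eq:step}
|\E M_t-\E M(p_{t-1},l,a_t,b_t)|\le\E\|p_t-p_{t-1}\|_1.
\end{equation}
Write $H=H(p)\le\log|K|$ for the Shannon entropy. Every $\Delta(K)$-valued martingale $(\pi_j)$ with $\pi_0=p$ satisfies
\begin{equation}\label{eq:var}
\sum_{j=1}^m\big(\E\|\pi_j-\pi_{j-1}\|_1\big)^2\le2H,\qquad
\sum_{j=1}^m\E\|\pi_j-\pi_{j-1}\|_1\le\sqrt{2mH}.
\end{equation}
Indeed, by Pinsker's inequality the $j$th square is at most $2\E[H(\pi_{j-1})-H(\pi_j)]$; see \cite{NeyVar}.

\subsection{LP formulation for robust security strategies}
The sequence-form program of \cite{LLS}, which builds on \cite{vS}, adapts directly to several horizons. A realization plan is a nonnegative array $x(k,h,a)$, indexed by public histories $h$, with $\sum_ax(k,\emptyset,a)=p(k)$ and $\sum_{a'}x(k,(h,a,b),a')=x(k,h,a)$. The level $W_{n,R}$ is the maximum of $w$ over realization plans of length $\lfloor Rn\rfloor$ and variables $w_T(l,h)$, subject to
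\begin{equation}\label{eq:LP}
\begin{aligned}
&\textstyle\sum_lq(l)w_T(l,\emptyset)\ge Tw,\qquad w_T(l,h)=0\quad\text{if }|h|=T,\\
&\textstyle w_T(l,h)\le\sum_a\big(\sum_kx(k,h,a)M(k,l,a,b)+w_T(l,(h,a,b))\big)\quad\text{if }|h|<T,
\end{aligned}
\end{equation}
for all $l,b$ and all integers $T\in[n,Rn]$. To see this, fix $x$. By backward induction, the largest feasible $w_T(l,\emptyset)$ is the total payoff of a best reply of type $l$ in the $T$-stage game.

A solution for small $n$ can be used for large $N$ by stretching each stage into a block.

\begin{algorithm}[The stretched strategy $\sigma^d$]\label{alg}
Player 1 keeps a simulated history $h$, initially empty. For $j=1,2,\dots$ he does the following.
\begin{enumerate}
\item He computes $\bar\sigma_j=\sum_{k'}p_{j-1}(k')\sigma_j(k',h)$, where $p_{j-1}$ is the posterior at $h$.
\item He plays $\bar\sigma_j$ independently at each of the $d$ real stages of block $j$.
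\item He lets $b_j$ be player 2's action at a uniformly chosen stage of the block, draws $a_j\sim\sigma_j(k,h)$, and appends $(a_j,b_j)$ to $h$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:stretch}
For every $\tau$ there is a strategy $\tau'$ with the following property. For all $j$, the expected average payoff of block $j$ under $(\sigma^d,\tau)$ differs from $\E_{\sigma,\tau'}M_j$ by at most $\E_{\sigma,\tau'}\|p_j-p_{j-1}\|_1$. In particular, $J_{nd}(\sigma^d)\ge J_n(\sigma)-\sqrt{2H/n}$ for all $n$.
\end{lemma}
\begin{proof}
At stage $j$, the strategy $\tau'$ privately generates the whole real block from $\bar\sigma_j$ and $\tau$, and plays the action found at a uniform position. This is possible because $\bar\sigma_j$ does not depend on $k$. The two strategy pairs give the same joint law of types, real play and simulated play.

The expected average payoff of block $j$ is $\E M(k,l,\bar\sigma_j,b_j)$. Given $\mathcal G_{j-1}$, the action $b_j$ is known, $k$ has law $p_{j-1}$, and $a_j$ has law $\bar\sigma_j$. So this expectation equals $\E M(p_{j-1},l,a_j,b_j)$. Now apply \eqref{eq:step} and \eqref{eq:var}.
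\end{proof}

The same proof applies to a payoff function that changes with $j$. The error in block $j$ is then multiplied by the supremum norm of that function.

\begin{theorem}\label{thm:LP}
The limit $v_R=\lim_NW_{N,R}$ exists and satisfies $\max\{\vl,\,v-2(R-1)\}\le v_R\le v$. For every $n$,
\begin{equation}\label{eq:approx}
-\sqrt{2H/n}-2/n\le v_R-W_{n,R}\le2\sqrt{\log(|L|Rn)/n}.
\end{equation}
If $\sigma$ solves \eqref{eq:LP}, $N\ge n$ and $d=\lfloor N/n\rfloor$, then for all $T\in[N,RN]$,
\begin{equation}\label{eq:perf}
J_T(\sigma^d)\ge W_{n,R}-\sqrt{2H/n}-2/n-2Rn/N.
\end{equation}
\end{theorem}
\begin{proof}
Given $T$, let $j=\min\{\lfloor T/d\rfloor,\lfloor Rn\rfloor\}$. Then $n\le j\le Rn$ and $0\le T-jd\le d+Rn$. Lemma \ref{lem:stretch} and \eqref{eq:lip} give \eqref{eq:perf}. Letting $N\to\infty$ and then $n\to\infty$ shows that $\liminf W_{N,R}\ge\limsup W_{n,R}$. This proves convergence and the left side of \eqref{eq:approx}. The first bounds on $v_R$ follow from (F1), (F2) and \eqref{eq:lip}.

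By the minimax theorem, there are a law $\psi$ on the integers in $[n,Rn]$ and strategies $\tau_T$ such that $\sum_T\psi(T)\gamma_T(\sigma,\tau_T)/T\le W_{n,R}$ for all $\sigma$. Regard $(l,T)$ as the type of player 2. Its entropy is at most $\log(|L|Rn)$. The payoff function at stage $j$ is $\mathbf 1_{j\le T}M/T$, whose norm is at most $1/\max(n,j)$. The squares of these norms sum to at most $2/n$.

Stretch this strategy of player 2. Lemma \ref{lem:stretch} with the roles exchanged, \eqref{eq:var} and the Cauchy--Schwarz inequality give, for every $\sigma$,
\[
\min_{n\le T\le Rn}J_{Td}(\sigma)\le W_{n,R}+2\sqrt{\log(|L|Rn)/n}.
\]
Since $N-n\le Td\le RN$, the right side of \eqref{eq:approx} follows from \eqref{eq:lip}.
\end{proof}

\subsection{Performance under large uncertainty}
The maxmin theorem of \cite{AM} rests on the idea that player 2 can draw out his opponent's information before using his own. We implement this idea by letting player 2 rehearse his attack in successive blocks without consulting his type. Each rehearsal looks exactly like a real attack, so one martingale controls all the blocks.

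For each $\pi\in\Delta(K)$, fix a splitting $(\alpha_s,q_s)$ of $q$ with $\sum_s\alpha_su(\pi,q_s)=\Vex u(\pi,q)$. Fix also an optimal mixed action $y_s$ of player 2 in $M(\pi,q_s,\cdot,\cdot)$. Let $\ell$ be a common Lipschitz constant, in the norm $\|\cdot\|_1$, of the maps $M(\cdot,q_s,a,b)$ for all these $q_s$. One can always take $\ell=1$.

\begin{lemma}\label{lem:rehearse}
Fix $\sigma$ and integers $0=t_0<t_1<\dots<t_m$. There are strategies $\tau_1,\dots,\tau_m$ and a $\Delta(K)$-valued martingale $\pi_0=p,\pi_1,\dots,\pi_m$ such that, with $e_j=\ell\,\E\|\pi_j-\pi_{j-1}\|_1$,
\begin{equation}\label{eq:block}
\E_{\sigma,\tau_j}M_t\le\vl+e_j\qquad\text{for }t_{j-1}<t\le t_j.
\end{equation}
Consequently,
\begin{equation}\label{eq:blockJ}
J_{t_j}(\sigma)\le\gamma_{t_j}(\sigma,\tau_j)/t_j\le\vl+e_j+2t_{j-1}/t_j.
\end{equation}
\end{lemma}
\begin{proof}
Put $\pi_j=p_{t_j}$. In block $(t_{j-1},t_j]$, the strategy $\tau_0$ takes the splitting attached to $\pi_{j-1}$, draws a label $s$ with probability $\alpha_s$ regardless of $l$, and plays $y_s$ independently at each stage. The martingale in the statement is $(\pi_j)$ under $(\sigma,\tau_0)$.

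The strategy $\tau_j$ follows $\tau_0$ up to $t_{j-1}$. It then performs the splitting with the true type, and plays the resulting $y_s$ forever. The joint law of $k$, the first $j$ labels and the first $t_j$ stages is the same under $\tau_j$ and $\tau_0$. Given these variables, $l$ has law $q_s$ under $\tau_j$, where $s$ is the $j$th label. For $t$ in block $j$ we obtain
\begin{align*}
\E_{\sigma,\tau_j}M_t&=\E_{\sigma,\tau_0}M(k,q_s,a_t,b_t)=\E_{\sigma,\tau_0}M(\pi_j,q_s,a_t,b_t)\\
&\le\E_{\sigma,\tau_0}M(\pi_{j-1},q_s,a_t,y_s)+e_j\le\E_{\sigma,\tau_0}\Vex u(\pi_{j-1},q)+e_j.
\end{align*}
By Jensen's inequality the last expectation is at most $\vl$. For \eqref{eq:blockJ}, bound each earlier payoff by $1\le\vl+2$.
\end{proof}

For large $R$ we put
\begin{equation}\label{eq:rm}
\omega(R)=\sqrt{\frac{\log\log R}{\log R}},\qquad r=\big\lceil\sqrt{\log R}\,\log\log R\big\rceil,\qquad m=1+\Big\lfloor\frac{\log R}{\log r}\Big\rfloor .
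\end{equation}
Then $r^{m-1}\le R$, $m\sim2/\omega(R)^2$ and $(\log r)/r=o(\omega(R))$.

\begin{theorem}\label{thm:far}
As $R\to\infty$, uniformly in $N$,
\[
W_{N,R}\le\vl+(\sqrt H+o(1))\,\omega(R).
\]
Moreover, for every $\sigma$ and $\varepsilon\in(0,1]$, the horizons $T$ with $J_T(\sigma)\ge\vl+\varepsilon$ are covered by at most $8H/\varepsilon^2$ intervals of the form $[t,4t/\varepsilon)$.
\end{theorem}
\begin{proof}
Take $t_j=Nr^{j-1}$ for $1\le j\le m$, and average \eqref{eq:blockJ} over $j$:
\begin{equation}\label{eq:avg}
\min_{N\le T\le RN}J_T(\sigma)\le\vl+\frac1m\sum_{j=1}^me_j+\frac2r.
\end{equation}
With $\ell=1$, the middle term is at most $\sqrt{2H/m}$ by \eqref{eq:var}. This proves the first claim.

For the second, let $t_1$ be the least such horizon, and let $t_{j+1}$ be the least one that is at least $4t_j/\varepsilon$. By \eqref{eq:blockJ}, every $e_j$ is at least $\varepsilon/2$. By \eqref{eq:var}, the sequence has at most $8H/\varepsilon^2$ terms.
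\end{proof}

\subsection{Performance under small uncertainty}
In this subsection $L=\{0,1\}$. A belief on $L$ is identified with the probability $z\in[0,1]$ of type $1$, so that $z(1)=z$ and $z(0)=1-z$. Define
\[
\chi(z)=\min(z,1-z),\qquad\hat v(\pi,z)=(1-z)v(\pi,0)+zv(\pi,1),\qquad D=\hat v-v.
\]
The function $D(\pi,\cdot)$ is concave and vanishes at $0$ and $1$. Since $|M|\le1$, the function $v(\pi,\cdot)$ is $2$-Lipschitz, and so $0\le D\le4\chi$.

Seen from stage $N$, the remaining duration ranges from $1$ to $(R-1)N$, which is an unbounded ratio. Lemma \ref{lem:rehearse} can exploit this if player 2 reaches stage $N$ at little cost and with his type still hidden. We show that he can, except at beliefs where hiding is almost useless. Those beliefs are treated first.

\begin{lemma}\label{lem:affine}
For every $\varepsilon>0$ there is $\kappa\in(0,1)$ such that $D(\pi,\frac12)\le2\kappa$ implies $\hat v(\pi,q)\le\vl(\pi,q)+\varepsilon$.
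\end{lemma}
\begin{proof}
Let $Z$ be the set of $\pi$ with $D(\pi,\frac12)=0$, that is, with $v(\pi,\cdot)$ affine. By continuity and compactness, it suffices to prove $v(\pi,q)\le\vl(\pi,q)$ for $\pi\in Z$.

Suppose that $\pi\in Z$ and that a splitting $(\alpha_i,\pi_i)$ of $\pi$ preserves $v(\cdot,z)$ for one $z\in(0,1)$. The function $v(\pi,\cdot)-\sum_i\alpha_iv(\pi_i,\cdot)$ is concave and nonnegative, and has an interior zero. Hence it vanishes identically. The splitting therefore preserves $v(\cdot,z')$ for every $z'$. Also each $\pi_i$ lies in $Z$, because convex functions with an affine sum are affine.

Now write $(\pi,v(\pi,q))$ as a convex combination of extreme points $(\pi_i,v(\pi_i,q))$ of the hypograph of $v(\cdot,q)$. By the previous paragraph, $\pi_i\in Z$. Fix $z\in(0,1)$. By (F2), some splitting of $\pi_i$ preserves $v(\cdot,z)$ and has $u(\cdot,z)\ge v(\cdot,z)$ at its points. It also preserves $v(\cdot,q)$, so it is trivial by extremality. Thus $u(\pi_i,\cdot)\ge v(\pi_i,\cdot)$ on $(0,1)$, and by continuity on $[0,1]$. The right side is affine, so $\Vex u(\pi_i,q)\ge v(\pi_i,q)$. Averaging over $i$ gives $\vl(\pi,q)\ge v(\pi,q)$.
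\end{proof}

Next we recall the reply $\tau^\circ$ of Mertens and Zamir \cite{MZ71} to a strategy $\sigma$. It keeps a belief $z_t$, with $z_0=q$. By \eqref{eq:split}, there is a splitting $(\alpha^\pm,z^\pm)$ of $z_t$ into two points, possibly equal, such that $v(p_t,\cdot)$ is affine on $[z^-,z^+]$ and $u(p_t,z^\pm)\le v(p_t,z^\pm)$. Before stage $t+1$, player 2 performs this splitting and calls the outcome $z_{t+1}$. He then plays optimally in $M(p_t,z_{t+1},\cdot,\cdot)$.

The splitting preserves the expectation of $v$, and the update of $p_t$ cannot increase it, by concavity. Therefore $\E u(p_t,z_{t+1})\le v(p,q)$ for all $t$. By \eqref{eq:step} and \eqref{eq:var},
\begin{equation}\label{eq:MZ}
\gamma_N(\sigma,\tau^\circ)\le Nv+\sqrt{2NH}.
\end{equation}
This reply may reveal the type of player 2. The next lemma shows that the strategies of its two types nevertheless have a common part, whose weight does not shrink with $N$.

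\begin{lemma}\label{lem:pool}
For all $\varepsilon,\kappa\in(0,1)$ there is $C>1$ with the following property. For every $\sigma$ and $N$, player 2 has an $N$-stage strategy $\tau'$ and a stopping time $\rho\le N$ such that:
\begin{enumerate}
\item neither $\rho$ nor his play up to $\rho$ uses his type;
\item $P\big(\rho<N\text{ and }D(p_\rho,\frac12)>2\kappa\big)\le\varepsilon$ under $(\sigma,\tau')$;
\item $\gamma_N(\sigma,\tau')-NJ_N(\sigma)\le C\big(\gamma_N(\sigma,\tau^\circ)-NJ_N(\sigma)\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Construction.} Put $C_0=(4/\kappa)\exp(20/(\varepsilon\kappa^2))$ and $C=C_0/\chi(q)$. The strategy $\tau'$ differs from $\tau^\circ$ only in the probabilities of choosing $z^\pm$ before $\rho$.

Suppose that $t$ stages have been played without stopping, and that $z_t\in(0,1)$. Set $\rho=t$ if $t=N$ or $D(p_t,\frac12)\le2\kappa$. Otherwise $v(p_t,\cdot)$ is not affine, so $[z^-,z^+]\ne[0,1]$. Hence
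\[
\bar\chi_t=\alpha^-\chi(z^-)+\alpha^+\chi(z^+)>0,\qquad\theta_t=\chi(z_t)/\bar\chi_t\ge1,
\]
where the second inequality uses the concavity of $\chi$. Set $\rho=t$ also if $\theta_0\cdots\theta_t>C_0$. In the remaining case, both types choose $z_{t+1}=z^\pm$ with probability $\alpha^\pm\chi(z^\pm)/\bar\chi_t$. This keeps $z_{t+1}$ in $(0,1)$. From $\rho$ on, $\tau'$ follows $\tau^\circ$ starting at $z_\rho$. Property 1 is clear.

\emph{Property 3.} For type $l$ and $t<\rho$, the ratio between the probabilities of the chosen branch under $\tau'$ and under $\tau^\circ$ is
\[
\theta_t\,\frac{\chi(z_{t+1})/z_{t+1}(l)}{\chi(z_t)/z_t(l)}.
\]
Since $\chi(z)\le z(l)\le1$, the product of these ratios is at most $C$. Summing over label sequences shows that the realization plans of $\tau'$ and $\tau^\circ$ satisfy $y'\le Cy^\circ$. Hence $(Cy^\circ-y')/(C-1)$ is also a realization plan. Its payoff against $\sigma$ is at least $NJ_N(\sigma)$, which is property 3.

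\emph{Property 2.} Define
\[
F(\pi,z)=\max\{D(\pi,z)-\kappa,\ \kappa\chi(z)\},\qquad f=F/\chi\quad\text{for }0<z<1.
\]
Then $F$ vanishes at $z=0$ and $z=1$, and $\kappa\le f\le4$.

Suppose that $D(p_t,\frac12)>2\kappa$. On $[z^-,z^+]$ the function $D(p_t,\cdot)$ is affine. Away from $\frac12$, the function $F(p_t,\cdot)$ is therefore locally a maximum of two affine functions. Near $\frac12$ it equals $D(p_t,\cdot)-\kappa$. So it is convex on $[z^-,z^+]$, and the new branch probabilities give $f(p_t,z_{t+1})$ the conditional mean
\begin{equation}\label{eq:drift}
\frac{\alpha^-F(p_t,z^-)+\alpha^+F(p_t,z^+)}{\bar\chi_t}\ \ge\ \theta_tf(p_t,z_t)\ \ge\ f(p_t,z_t)+\kappa\log\theta_t.
\end{equation}
The left side is at most $4$, so we also get $\theta_t\le4/\kappa$ whenever $\theta_t$ is defined.

To control the motion of $p_t$, put
\[
\Psi(\pi,z)=f(\pi,z)-\tfrac4\kappa\big(v(\pi,0)+v(\pi,1)\big).
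\]
We claim that $\Psi$ is convex in $\pi$. If $\chi(z)\le\kappa/4$, then $f(\cdot,z)\equiv\kappa$ and the claim follows from the concavity of $v$. Otherwise $1/\chi(z)<4/\kappa$. Then, in each of the two branches of the maximum, the concave functions $v(\cdot,0)$, $v(\cdot,1)$ and $v(\cdot,z)$ appear with nonpositive coefficients. This proves the claim.

Given the past and $z_{t+1}$, the mean of $p_{t+1}$ is $p_t$. By the claim and \eqref{eq:drift}, the process $\Psi(p_t,z_t)$ has conditional drift at least $\kappa\log\theta_t$ while $t<\rho$. The oscillation of $\Psi$ is at most $4+16/\kappa\le20/\kappa$. Therefore
\[
\E\sum_{t<\rho}\log\theta_t\le20/\kappa^2.
\]
On the event in property 2 we have $\prod_{t<\rho}\theta_t>C_0/\theta_\rho\ge C_0\kappa/4$. Markov's inequality bounds its probability by $\varepsilon$.
\end{proof}

\begin{theorem}\label{thm:near}
Suppose that player 2 has two types. If $v=\vl$, then $v_R=v$ for all $R$. If $v>\vl$, there is $c_0>0$, depending on the game and the priors, such that
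\[
c_0(R-1)\le v-v_R\le2(R-1)\qquad\text{for all }R\in[1,2].
\]
\end{theorem}
\begin{proof}
By Theorem \ref{thm:LP}, only the lower bound on $v-v_R$ needs proof. Let $g=v-\vl$ and $\varepsilon=g/12$. Take $\kappa$ from Lemma \ref{lem:affine} and $C$ from Lemma \ref{lem:pool}. In this proof, $r$ and $m$ are fixed integers with $2/r\le\varepsilon$ and $\sqrt{2\log|K|/m}\le\varepsilon$. None of these constants depends on $R$.

Fix $R\in(1,2]$ and let $N$ be large. Put $t_1=\lfloor(R-1)N/r^{m-1}\rfloor$ and $t_j=r^{j-1}t_1$, so that $N+t_m\le RN$. Let $\sigma$ attain $W_{N,R}$, and put $\eta=\max\{0,v-W_{N,R}\}$.

Player 2 uses $\tau'$ in the first $N$ stages. By property 3, \eqref{eq:MZ} and $J_N(\sigma)\ge v-\eta$,
\begin{equation}\label{eq:firstN}
\gamma_N(\sigma,\tau')\le N(v+C\eta)+C\sqrt{2NH}.
\end{equation}
For each $j$ we describe his play in the next $t_j$ stages, and bound the conditional average payoff of those stages. There are three cases.

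(i) $\rho=N$. Given the play so far, the types are independent with laws $p_N$ and $q$. Player 2 applies the strategy $\tau_j$ of Lemma \ref{lem:rehearse}, with $\ell=1$, to the continuation of $\sigma$. The average payoff is at most $\vl(p_\rho,q)+\varepsilon+e_j$. Here $e_j$ depends on the history, and $\sum_je_j\le m\varepsilon$ by \eqref{eq:var}.

(ii) $\rho<N$ and $D(p_\rho,\frac12)\le2\kappa$. At each stage $t>N$, type $l$ plays optimally in $M(p_{t-1},l,\cdot,\cdot)$. By \eqref{eq:split} at $z=l$, we have $u(\cdot,l)\le v(\cdot,l)$, and the latter function is concave. So, given $l$ and the play up to $\rho$, \eqref{eq:step} and \eqref{eq:var} bound the average payoff by $v(p_\rho,l)+\sqrt{2\log|K|/t_1}$. By property 1, $l$ is independent of the play up to $\rho$. Averaging over $l$ and using Lemma \ref{lem:affine} gives the bound $\vl(p_\rho,q)+\varepsilon+o(1)$.

(iii) The remaining case has probability at most $\varepsilon$. There the average payoff is at most $\vl(p_\rho,q)+2$.

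Choose $j$ with $\E[e_j\mathbf 1_{\rho=N}]\le\varepsilon$. By concavity, $\E\,\vl(p_\rho,q)\le\vl$. The expected average payoff of the last $t_j$ stages is thus at most $\vl+4\varepsilon+o(1)$, which is below $v-g/2$ for large $N$. Since $\sigma$ secures $v-\eta$ at horizon $N+t_j$, \eqref{eq:firstN} yields
\[
(N+t_j)(v-\eta)\le N(v+C\eta)+C\sqrt{2NH}+t_j(v-g/2).
\]
Hence $t_1g/2\le(C+2)N\eta+C\sqrt{2NH}$. Divide by $N$ and let $N\to\infty$. Then $\eta\to v-v_R$, and the theorem follows with $c_0=g/(2(C+2)r^{m-1})$.
\end{proof}

\subsection{Memory required by security strategies}
Now let $T$ be known. An \emph{automaton} for player 1 has a finite set of states, hidden from player 2. Its initial state is drawn from a law that depends on $k$. At each stage it draws an action from a law that depends on the state. It then draws the next state from a law that depends on the state and both actions. It is a \emph{$\delta$-automaton} if all nonzero probabilities in these laws are at least $\delta$. For example, a machine that tosses a bounded number of fair coins per draw is a $\delta$-automaton for a fixed $\delta$.

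Let $S_\delta(T,c)$ be the least number of states of a $\delta$-automaton $\sigma$ with $J_T(\sigma)\ge c$.

\begin{theorem}\label{thm:memory}
Fix a game, with any numbers of types, and a level $c<v$. For every sufficiently small $\delta>0$, as $T\to\infty$,
\[
S_\delta(T,c)=O(1)\ \text{ if }c<\vl,\qquad\qquad S_\delta(T,c)=\Theta(\log T)\ \text{ if }\vl<c<v.
\]
The lower bound in the second case holds for every fixed $\delta>0$.
\end{theorem}
\begin{proof}
\emph{Levels below $\vl$.} Player 1 performs a splitting $(\alpha_i,\pi_i)$ of $p$ with $\sum_i\alpha_i\Vex u(\pi_i,q)=\vl$, and then ignores his type. He now faces the game $M(\pi_i,\cdot,\cdot,\cdot)$, in which only player 2 is informed. He repeats an optimal $n$-stage strategy of that game, forgetting the past after each cycle. In every cycle, each type $l$ concedes at least its best-reply payoff. By (F1), a fixed large $n$ secures $c$ for all large $T$. This is one finite automaton.

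\emph{Lower bound.} We need a standard estimate. Consider a Markov chain $P$ on $S$ states whose nonzero transition probabilities are at least $\beta$. Let $|g|\le1$, and let $\bar g$ be the Ces\`aro limit of $P^tg$. Then
\begin{equation}\label{eq:chain}
\Big\|\frac1d\sum_{t<d}P^tg-\bar g\Big\|_\infty\le\frac Qd,\qquad Q=4S\beta^{-S}.
\end{equation}
To see this, mark one state in each recurrent class. The expected time to hit a marked state is at most $S\beta^{-S}$. Let $w$ be the expected sum of $g-\bar g$ strictly before that time, so that $|w|\le Q/2$. We have $g-\bar g=w-Pw$. At an unmarked state this follows by conditioning on the first step. At a marked state it holds because the sum of $g-\bar g$ over a return cycle has mean zero. Since $P\bar g=\bar g$, \eqref{eq:chain} follows by telescoping.

Let a $\delta$-automaton with $S$ states secure $c>\vl$. Put $\varepsilon=(c-\vl)/6$, fix $m$ with $\sqrt{2H/m}\le\varepsilon$, and let $d=\lfloor\varepsilon T/m\rfloor$. Repeat the construction of Lemma \ref{lem:rehearse} with $t_j=jd$ and $\ell=1$, mixing each $y_s$ with the uniform action at weight $\varepsilon$. This adds at most $2\varepsilon$ to \eqref{eq:block}. By \eqref{eq:var}, for some $j$ the average payoff of block $j$ under $\tau_j$ is at most $\vl+3\varepsilon$.

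Condition on the types, the mixed action used in block $j$, and the automaton's state at the start of that block. Since $\tau_j$ keeps this mixed action forever, the state then evolves as a Markov chain with $\beta=\delta^2\varepsilon/|B|$. By \eqref{eq:chain}, the average payoff from the start of block $j$ to stage $T$ exceeds that of block $j$ by at most $2Q/d$. At most $\varepsilon T$ stages precede the block. Therefore $c\le\vl+5\varepsilon+2Q/d$. This gives $8S\beta^{-S}\ge\varepsilon d$, and so $S=\Omega(\log T)$.

\emph{Upper bound.} We use Algorithm \ref{alg} with random block lengths, in the spirit of approximate counting \cite{Morris} and of the sampling in \cite{HIK}. The automaton tosses a private fair coin at each stage, and a block ends at its first run of $i$ heads. The simulated action $b_j$ is player 2's last action in the block.

The block length $X$ has mean $\mu=2^{i+1}-2$. A partial run can only shorten the wait, so $\E[X-t\mid X>t]\le\mu$. Summing over $t$ gives $\E X^2\le2\mu^2$, and the variance of $X$ is at most $\mu^2$. We have $P(X=i)=2^{-i}$, and $P(X=t)=2^{-i-1}P(X\ge t-i)$ for $t>i$. Hence $P(X=t)\ge P(X\ge t)/(\mu+2)$ for all $t\ge i$. The sequences $P(X\ge t)$ and $\mu P(X=t)$ both sum to $\mu$, so
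\begin{equation}\label{eq:geom}
\sum_{t\ge1}|P(X\ge t)-\mu P(X=t)|\le2(i+1).
\end{equation}

Choose $n_0$ such that $V_n/n-(\sqrt{2H}+3)/\sqrt n>(c+v)/2$ for all $n\ge n_0$. For large $T$, take the largest $i$ with $\mu\le T/n_0$, and put $n=\lfloor T/\mu\rfloor$. Then $n_0\le n\le3n_0$. The automaton simulates an optimal $n$-stage strategy $\sigma$, and plays a fixed action after $n$ blocks. It stores $k$, the simulated history and the current run length, which takes $O(i)=O(\log T)$ states. Only finitely many values of $n$ occur, so its nonzero probabilities are bounded below independently of $T$.

Fix $\tau$, extended arbitrarily beyond stage $T$. Let $b^{(1)},b^{(2)},\dots$ be the actions that player 2 would take in block $j$ if it never ended. They are independent of the coins of that block. The expected total payoff of the block is therefore
\[
\sum_tP(X\ge t)\,\E M(k,l,\bar\sigma_j,b^{(t)}).
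\]
By \eqref{eq:geom}, this is within $2(i+1)$ of $\mu\,\E M(k,l,\bar\sigma_j,b_j)$. The proof of Lemma \ref{lem:stretch} applies, with $\tau'$ also generating the coins. So the $n$ blocks yield at least $\mu(V_n-\sqrt{2nH})-2n(i+1)$. Their total length $Y$ satisfies $\E|Y-T|\le\mu(1+\sqrt n)$. It follows that
\[
J_T\ge V_n/n-(\sqrt{2H}+3)/\sqrt n-2n(i+1)/T,
\]
which exceeds $c$ for large $T$.
\end{proof}

Some restriction on the probabilities is needed for the lower bound. A coin of bias $1/\mu$ could replace the run counter above, and would hide the scale of the horizon in a constant of the machine.

\section{$\lambda$-Discounted Repeated Bayesian Games with Unknown $\lambda$}
For $\lambda\in(0,1)$, define the worst-case discounted payoff and the robust security level by
\[
J^\lambda(\sigma)=\inf_\tau\E\sum_{t\ge1}\lambda(1-\lambda)^{t-1}M_t,\qquad
U_{\lambda,R}=\sup_\sigma\inf_{\lambda/R\le\lambda'\le\lambda}J^{\lambda'}(\sigma).
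\]

\begin{theorem}\label{thm:disc}
As $R\to\infty$, we have $U_{\lambda,R}\le\vl+(\sqrt H+o(1))\omega(R)$ uniformly in $\lambda$, and
\begin{equation}\label{eq:disclow}
\liminf_{\lambda\to0}U_{\lambda,R}\ge v_{R\log^2R}-O(1/\log^2R).
\end{equation}
\end{theorem}
\begin{proof}
Take $r$ and $m$ from \eqref{eq:rm}. For $1\le j\le m$, put $\lambda_j=\lambda r^{1-j}$ and $t_j=\lceil(\log r)/\lambda_j\rceil$, with $t_0=0$. At rate $\lambda_j$, the stages outside $(t_{j-1},t_j]$ have total weight at most
\[
\lambda_jt_{j-1}+(1-\lambda_j)^{t_j}\le(\log r+2)/r.
\]
Averaging \eqref{eq:block} gives
\begin{equation}\label{eq:avgdisc}
\min_jJ^{\lambda_j}(\sigma)\le\vl+\frac1m\sum_{j=1}^me_j+\frac{2(\log r+2)}r.
\end{equation}
The first claim follows from \eqref{eq:var}.

The payoff at rate $\lambda'$ is a mixture of the $T$-stage average payoffs, with weights $\lambda'^2T(1-\lambda')^{T-1}$. Put $N=\lceil1/(\lambda\log R)\rceil$ and $N'=\lfloor NR\log^2R\rfloor$, and let $\lambda'\in[\lambda/R,\lambda]$. The horizons $T<N$ have total weight at most $\lambda^2(N-1)^2\le1/\log^2R$. The horizons $T>N'$ have total weight $(1+\lambda'N')(1-\lambda')^{N'}$, which is $O((\log R)/R)$ because $\lambda'N'\ge\log R-1$. A strategy attaining $W_{N,R\log^2R}$ therefore proves \eqref{eq:disclow}.
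\end{proof}

\section{Case Studies: Two Extremal Games}
\subsection{A game that attains the rate}
Let $K=A=B=\{-1,1\}$, and identify $p\in(0,1)$ with $P(k=1)$. The type $l=(l_1,l_2)$ of player 2 is uniform on $\{(\pm1,0),(0,\pm1)\}$. The payoff is
\begin{equation}\label{eq:game}
M(k,l,a,b)=\tfrac12\big(-bl_1+a(l_2-kl_1)\big).
\end{equation}
The first term induces player 2 to reveal $l_1$. The second lets player 1 profit from this by revealing something about $k$, but the types $(0,\pm1)$ profit from whatever he has revealed before.

Let $\Phi$ be the standard normal distribution function, and put $\phi(p)=\Phi'(\Phi^{-1}(p))$. Mertens and Zamir \cite{MZ77} proved that the supremum of $\E\sum_{j=1}^m|X_j-X_{j-1}|$ over $[0,1]$-valued martingales with $X_0=p$ is $(\phi(p)+o(1))\sqrt m$.

\begin{theorem}\label{thm:sharp}
In the game \eqref{eq:game} we have $\vl=-\frac14$, and
\[
v_R-\vl\sim\phi(p)\sqrt{\frac{\log\log R}{8\log R}}\qquad(R\to\infty).
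\]
The same holds with $v_R$ replaced by $\liminf_{\lambda\to0}U_{\lambda,R}$ or by $\limsup_{\lambda\to0}U_{\lambda,R}$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} For given beliefs, let $x=\E k$ and $(y,z)=\E l$. Then $u=\frac12(-|y|+|z-xy|)$. This is at least $-\frac12\E|l_1|$, which is linear in the belief on $l$. So $\Vex u\ge-\frac14$ at the uniform prior.

For $s=\pm1$, let $q_s$ give the types $(s,0)$, $(0,s)$ and $(0,-s)$ the probabilities $\frac12$, $\frac{1+x}4$ and $\frac{1-x}4$. With equal weights these beliefs split $q$, and they have $y=s/2$ and $z=xy$. Hence $\Vex u=-\frac14$ for every $x$, and $\vl=-\frac14$.

For these splittings we may take $\ell=\frac14$ in Lemma \ref{lem:rehearse}. By \cite{MZ77},
\[
\frac1m\sum_je_j\le\frac{\phi(p)+o(1)}{2\sqrt m}.
\]
Since $m\sim2/\omega(R)^2$, \eqref{eq:avg} and \eqref{eq:avgdisc} give the upper bounds.

\emph{Lower bound.} Player 1 will divide his secret into $m$ weak signals. Fix $\eta>0$. Redefine $m$ as the least integer for which $r=\lfloor\eta\sqrt m\rfloor$ satisfies $r^{m-1}\ge2R$. Again $m\sim2/\omega(R)^2$. Let $\xi_1,\dots,\xi_m$ be independent uniform signs, and let $\zeta$ be an independent standard normal variable. Couple them with the type by
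\[
k=\sgn\big(\Xi+\eta\zeta-c_m\big),\qquad\Xi=m^{-1/2}\textstyle\sum_j\xi_j,
\]
where $c_m$ makes $P(k=1)=p$. Player 1 draws the signs from their conditional law given $k$.

Put $I_j=\E[k\xi_j\mid\xi_1,\dots,\xi_{j-1}]$. Since $\E[k\mid\xi]=2\Phi((\Xi-c_m)/\eta)-1$ and $0\le\Phi'\le\frac12$,
\begin{equation}\label{eq:infl}
0\le I_j\le1/(\eta\sqrt m)\le1/r.
\end{equation}
By symmetry, $I=\E I_j$ does not depend on $j$. The central limit theorem and uniform integrability give
\begin{equation}\label{eq:clt}
\sqrt m\,I=\E[k\,\Xi]\longrightarrow2\phi(p)/\sqrt{1+\eta^2}.
\end{equation}

For $N\ge r$, let $t_0=\lfloor N/r\rfloor$ and $t_j=r^jt_0$, so that $t_m\ge RN$. Block $0$ consists of the first $t_0$ stages, and block $j\ge1$ is $(t_{j-1},t_j]$. In block $0$, player 1 plays uniformly at random. At the start of block $j\ge1$, he lets $\beta_j$ be player 2's action at a uniformly chosen stage of block $j-1$. He then plays $a=-\beta_j\xi_j$ throughout block $j$.

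Fix $\tau$, $l$ and $T\in[N,RN]$. The sign $\beta_j$ depends only on $\xi_1,\dots,\xi_{j-1}$ and on randomness independent of $(k,\xi)$. Hence $\E[\beta_j\xi_j]=0$ and $\E[\beta_j\xi_jk]=\E[\beta_jI_j]$. If $l_1=0$, every stage therefore has expected payoff $0$.

If $l_1=\pm1$, call a stage with $b\ne l_1$ a \emph{lie}. The terms $-bl_1$ sum to $-T$ plus twice the number of lies. The term $-akl_1$ has mean $0$ in block $0$. By \eqref{eq:infl}, at each stage of block $j\ge1$ its mean is
\[
\E[\beta_jl_1I_j]\ge I-\tfrac2rP(\beta_j\ne l_1).
\]
Block $j$ is at most $r$ times as long as block $j-1$. The total amount subtracted in block $j$ is thus at most twice the expected number of lies in block $j-1$, and those lies have already been paid for. So the expected total payoff against this type is at least $\frac12(-T+(T-t_0)I)$.

Averaging over $l$ gives $J_T\ge-\frac14+\frac14(1-1/r)I$ for all $T\in[N,RN]$. By \eqref{eq:clt},
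\[
\liminf_{R\to\infty}\frac{v_R-\vl}{\omega(R)}\ge\frac{\phi(p)}{\sqrt{8(1+\eta^2)}}.
\]
Now let $\eta\to0$. The discounted lower bound follows from \eqref{eq:disclow}, because $\omega(R\log^2R)\sim\omega(R)$.
\end{proof}

\subsection{A game with three opposing types}
\begin{theorem}\label{thm:three}
For every $R>1$ there is a game with $|K|=2$ and $|L|=3$ in which $v_R=v>\vl$.
\end{theorem}
\begin{proof}
Let $K=A=\{-1,1\}$ and $L=\{-1,0,1\}$, with uniform priors. An action of player 2 is a pair $(b,b')\in\{-1,1\}\times\{0,1\}$. With $G=48R$, the payoff is
\[
M=l(2ak-b)-(1-|l|)bk+G\,\mathbf 1_{b'\ne|l|}.
\]
We omit the division by $G+3$ that puts it in $[-1,1]$.

If player 2 plays $b'=|l|$ and a uniform $b$, every stage has mean $0$. So $v\le0$. Let $x=\E k$. The function $u$ equals $-|x|$ at type $0$, equals $2|x|-1$ at each of the types $\pm1$, and equals $0$ at their even mixture. Hence
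\[
\Vex u\le\min\{-|x|/3,\ |x|-2/3\}\le-1/6
\]
at the uniform prior on $L$, for every $x$. Thus $\vl\le-1/6$.

For $N\ge4$, let $n=\lfloor N/4\rfloor$. Then $Gn/2\ge3T$ for all $T\in[N,RN]$. Player 1 plays uniformly in the first $n$ stages, and then distinguishes two cases.

If $b'=0$ in at least half of these stages, he plays uniformly forever. Types $\pm1$ have paid at least $Gn/2$, so the total payoff against them is nonnegative. Against type $0$, this event and the play on it are independent of $k$, so the terms $-bk$ contribute $0$ in expectation.

Otherwise type $0$ has paid at least $Gn/2$, and the total payoff against it is nonnegative. Player 1 now tracks the running sum $Y$ of $2ak-b$, which he knows. He chooses $ak=-1$ if $Y\ge0$, and $ak=1$ if $Y<0$. Then $|Y|$ falls by at least $1$ per stage until it is at most $3$, and it stays at most $3$. Since $|Y|\le3n$ at stage $n$, we have $|Y|\le3$ from stage $4n$ on. The total payoff against types $\pm1$ is thus at least $-3$.

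Altogether $W_{N,R}\ge-3/N$, so $v_R=v=0$.
\end{proof}

\section{Conclusion and future work}
This paper measures the cost of not knowing the horizon in zero-sum repeated Bayesian games. When the horizon or the discount rate is known up to a factor $R$, the advantage over the maxmin is at most of order $\sqrt{\log\log R/\log R}$, and this order is attained. Against two types, any fixed relative uncertainty about a finite horizon is costly unless $v=\vl$. For $\delta$-automata, a fixed level strictly between $\vl$ and $v$ requires $\log_2\log T+O(1)$ bits of memory.

Three questions remain open. Which games with three or more opposing types have $v_R=v$ for some $R>1$? What happens under small uncertainty about the discount rate, which Theorem \ref{thm:near} does not cover? Which rates of decay of $v_R-\vl$, other than the worst one, occur in finite games?

\end{document}
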